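\documentclass[a4paper,12pt]{article}

\newenvironment{proof}{\noindent {\bf Proof:}}{\hfill $\Box$\medskip}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\usepackage[T1]{fontenc}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\ii}{\mathbf{i}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spt}{spt}

\begin{document}
\title{A sharp Christoffel-Darboux dichotomy in infinite dimension and optimal detection of abnormal trajectories}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Henrion and Lasserre showed that the Christoffel-Darboux polynomial of algebraic degree $d$ and harmonic degree $n$ of a measure on a Hilbert space is exponentially large in $d$ outside the support, and has average $\binom{n+d}{n}$ on it. These two estimates separate nothing when $n\geq d$. From the same moment matrix we construct a weighted Christoffel-Darboux polynomial which keeps the exponential growth, and for which $\log\binom{n+d}{n}$ is replaced with a truncated $\ell^{2/3}$ quasi-norm of the coefficients of the trajectories. No regularity of the measure is needed. On every compact, solid and $p$-convex class of trajectories with $p>1$, this quantity is optimal up to constants among all scores computed from the moment matrix. In particular, a dichotomy with constants independent of $d$ and $n$ holds if and only if the class is bounded in $\ell^{2/3}$. The new growth bound is also met by the Christoffel function of a subspace of dimension $O(n\log(d+1))$. Finally we determine the smallest anomaly that can be detected from moments, and the smallest one that the unweighted polynomial can detect. On a class containing the trajectories of variation at most one, they are of order $(\log d)^{3/2}/d$ and $(\log d/d)^{1/3}$ respectively.
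\end{abstract}

\section{Motivation}

Consider a population of reference trajectories, described by a probability measure $\mu$ with compact support $F$ in a Hilbert space $H$ such as $L^2([0,1])$. We know a class $K\subset H$ of diameter $D$, for instance a smoothness class, which contains all trajectories that can be observed. Of $\mu$ itself we keep only the moment matrix $\M_{d,n}(\mu)$, that is, the moments of degree at most $2d$ of the first $n$ coefficients. A new trajectory $h\in K$ should be declared abnormal when it is far from $F$.

Henrion and Lasserre \cite{hl24}, see also \cite{h24}, proposed to decide this with an infinite-dimensional Christoffel-Darboux (CD) polynomial $p^\mu_{d,n}$, the reciprocal of the Christoffel function (CF). Let $\pi_n$ be the projection on the first $n$ coefficients and let
\[
\delta(h):=\min_{f\in F}|\pi_n(f-h)|.
\]
Their main result is the dichotomy \cite[Lemmas 3 and 5]{hl24}
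\begin{equation}\label{hl}
\int p^\mu_{d,n}\,d\mu\,\leq\,\binom{n+d}{n},\qquad
p^\mu_{d,n}(h)\,\geq\,2^{\frac{d\,\delta(h)}{\delta(h)+D}-3},
\end{equation}
valid whenever $D\geq\diam F$, with equality on the left if $\M_{d,n}(\mu)$ is nonsingular.

To compare statements of this kind, call \emph{score} any rule which associates with $\M_{d,n}(\mu)$ a nonnegative Borel function $\theta$. We say that it has \emph{rate} $\gamma>0$ and \emph{loss} $L$ on $K$ if, for every probability measure $\mu$ on $K$,
\begin{equation}\label{loss}
\int\theta\,d\mu\,\leq\,1,\qquad
\theta(h)\,\geq\,\exp\Big(\gamma\,\frac{d\,\delta(h)}{\delta(h)+D}-L\Big)\quad\forall h\in K.
\end{equation}
By \eqref{hl}, the normalized CD polynomial has rate $\log 2$ and loss $\log\big(8\binom{n+d}{n}\big)$. As $\binom{n+d}{n}\geq 2^d$ for $n\geq d$, the bound outside the support is then smaller than the average on it. Yet $n$ must be large for fine details of a trajectory to be visible. This leads to the following question:

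\emph{What is the smallest loss that a score can have on $K$, and how small an anomaly can be detected from $\M_{d,n}(\mu)$?}\\

\noindent
The answer involves the quantity $\sigma_{d,n}(K)$, the smallest $\sigma$ such that the coefficients $f_k$ of every $f\in K$ satisfy
\begin{equation}\label{sigma}
\sum_{k=1}^n\min\big\{\,|f_k/\sigma|^{2/3},\ d^2\,|f_k/\sigma|^2\,\big\}\,\leq\,1 .
\end{equation}
We prove the following.

-- For any compactly supported measure, there is an explicit \emph{weighted} CD polynomial with average $1$ and rate $1$, whose loss does not involve the dimension of the polynomial space (Theorem \ref{main}). It is a sum of squares of degree at most $2d$, determined by $\M_{d,n}(\mu)$. The same growth holds for the CF of a subspace of dimension $O(n\log(d+1))$ (Proposition \ref{subspace}).

-- If $K$ is solid and $p$-convex with $p>1$, as are ellipsoids, Hilbert cubes and weighted $\ell^p$ balls, this loss is $O(1+\sigma_{d,n}(K)/D)$, and no score does better (Theorem \ref{sharp}). For $p=1$ the two bounds differ by a factor $1+\log d$.

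-- On the same classes we find the order of the smallest detectable anomaly, for all $d$, $n$ and false alarm probabilities. We also find it for tests which threshold $p^\mu_{d,n}$ (Theorem \ref{detect}).

In finite dimension, the dichotomy and its use for support estimation are studied in \cite{lp19,lpp22,vbp22}. The closest later results that we know of are also finite-dimensional. The mollified CD polynomial of Bentancur, Henrion and Velasco \cite{bhv26}, which extends \cite{l23}, is bounded in the interior of the support and grows exponentially outside. It requires a positive density, and the bound depends on this density and on the mollifier. The univariate CF of Grivet, Henrion, Lasserre and Trav\'e-Massuy\`es \cite{ghlt26} and the kernelized CF of \cite{aye18} reduce the cost of computation in high dimension. The bound proved in \cite{ghlt26} inside the support is still $O(d^n)$, again for a positive density. All these scores are functions of moments, so our lower bounds apply to them.

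\begin{remark}
The weights cannot be avoided by a finer analysis of $p^\mu_{d,n}$ or by a better threshold. By Theorem \ref{detect}, on an infinite-dimensional ellipsoid, thresholding $p^\mu_{d,n}$ detects arbitrarily small anomalies, uniformly in $\mu$, if and only if $n\to\infty$ and $n/d\to0$. On all the classes of Section \ref{sec:ex} it is suboptimal by a power of $d$, even with the best $n$.
\end{remark}

\section{Preliminaries}

Throughout, $H$ is a separable real Hilbert space with norm $|\cdot|$ and orthonormal basis $(e_k)_{k\geq1}$. We write $f_k:=\langle f,e_k\rangle$ and $\pi_nf:=\sum_{k\leq n}f_ke_k$, and identify $\pi_nH$ with $\R^n$. The integers $d,n$ are positive and $d\wedge n:=\min(d,n)$. The letters $c,C$ denote positive absolute constants, and $A\asymp B$ means $cB\leq A\leq CB$. In Section \ref{sec:ex} these constants may depend on the parameters of the examples.

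\subsection{Polynomials and moments}

As in \cite{hl24}, $P_{d,n}$ is the space of real polynomials of total degree at most $d$ in $f_1,\ldots,f_n$. Its dimension is $\binom{n+d}{n}$. The moment matrix $\M_{d,n}(\mu)$ is the Gram matrix in $L^2(\mu)$ of the monomials of $P_{d,n}$. Knowing it amounts to knowing $\int q\,d\mu$ for all $q\in P_{2d,n}$. The CF of a subspace $V\subset P_{d,n}$ containing the constants is
\[
\Lambda^\mu_V(h):=\min\Big\{\int q^2\,d\mu\ :\ q\in V,\ q(h)=1\Big\},
\]
and $p^\mu_{d,n}:=1/\Lambda^\mu_V\in[1,\infty]$ for $V=P_{d,n}$. On $F$, the function $1/\Lambda^\mu_V$ is the sum of the squares of an orthonormal basis of the image of $V$ in $L^2(\mu)$. Its average is therefore at most $\dim V$.

The Chebyshev polynomial $T_\ell$ is bounded by $1$ on $[-1,1]$. Among polynomials of degree at most $\ell$ with this property, it has the largest modulus at each real point outside $[-1,1]$. For $0\leq t<R$,
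\begin{equation}\label{cheb}
T_\ell\Big(\frac{R^2+t^2}{R^2-t^2}\Big)=\cosh\Big(\ell\log\frac{R+t}{R-t}\Big)\,\geq\,\tfrac12\,e^{2\ell t/R}.
\end{equation}

\subsection{Classes of trajectories}

A set $K\subset H$ is \emph{solid} if $f\in K$ and $|g_k|\leq|f_k|$ for all $k$ imply $g\in K$. It is \emph{$p$-convex}, where $1\leq p<\infty$, if for $f,g\in K$ and $t\in[0,1]$ it contains the element with coefficients $((1-t)|f_k|^p+t|g_k|^p)^{1/p}$. We call $K\neq\{0\}$ \emph{admissible} if it is compact, solid and $p$-convex. It is then convex and symmetric, it contains $\pi_nK$, and $\diam K=2\max_K|f|$. We put
\[
\kappa:=\min\Big\{\frac{p}{p-1},\,1+\log d\Big\},\qquad \tau_n(K):=\max_{f\in K}|f-\pi_nf|.
\]

For $f\in\R^n\setminus\{0\}$, let $\|f\|_{(d)}$ be the unique $\sigma>0$ giving equality in \eqref{sigma}, and let $\|0\|_{(d)}:=0$. Then $\sigma_{d,n}(K)=\max_{f\in K}\|\pi_nf\|_{(d)}$. The number $\|f\|_{(d)}$ is at most $d|f|$, and it increases with $d$ to $\|f\|_{2/3}:=(\sum_k|f_k|^{2/3})^{3/2}\leq n|f|$. Hence
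\[
\frac{\sigma_{d,n}(K)}{\diam K}\,\leq\,\frac{d\wedge n}{2}\,\leq\,\log\binom{n+d}{n}.
\]
If $f_T$ denotes the restriction of $f$ to a set $T$ of indices, then
\begin{equation}\label{estim}
\|f\|_{(d)}\leq2\max\{\|f_T\|_{2/3},\,d\,|f-f_T|\},\qquad
\|f\|_{(d)}\geq\tfrac13\|f_T\|_{2/3}\ \text{ if }\#T\leq d .
\end{equation}
The first inequality holds because $2^{-2/3}+2^{-2}\leq1$. The second follows from $\min\{t,d^2t^3\}\geq t-1/d$, applied to $t=|f_k/\sigma|^{2/3}$ for $k\in T$.

It will be convenient to dilate $K$ so that $\sigma_{d,n}(K)=d^{3/2}$. In this normalization \eqref{sigma} gives
\begin{equation}\label{normal}
\max_{x\in\pi_nK}\ \sum_{k=1}^nG(x_k)=d,\qquad\text{where } G(t):=\min\{t^2,|t|^{2/3}\}.
\end{equation}

\subsection{Grids}

A \emph{grid} is a vector $u\in(0,\infty)^n$. One should think of $u_k$ as the precision with which the $k$-th coefficient is to be located. The \emph{cost} and the \emph{error} of the grid at $f\in H$ are
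\[
c_u(f):=\sum_{k=1}^n\min\Big\{\frac{|f_k|}{u_k},\frac{f_k^2}{u_k^2}\Big\},\qquad
\eps_u(f):=\Big(\sum_{k=1}^n\min\{f_k^2,u_k^2\}\Big)^{1/2}.
\]
The square of the error is the ideal risk of Donoho and Johnstone \cite{dj94}. We obtain a good grid for $K$ from an extremal box contained in $K$, in the spirit of the hardest rectangular subproblem of Donoho, Liu and MacGibbon \cite{dlm90}.

\begin{lemma}\label{grid}
If $K$ is admissible, there is a grid $u$ such that $c_u(f)\leq d$ and $\eps_u(f)\leq8\kappa\,\sigma_{d,n}(K)/d$ for all $f\in K$.
\end{lemma}

\begin{proof}
If $\pi_nK=\{0\}$ any grid will do, so assume \eqref{normal}. Let $b$, with nonnegative entries, maximize $\Psi(x):=\sum_k(|x_k|^{2/3}-1)_+$ on $\pi_nK$. Put
\[
T:=\{k:b_k>1\},\qquad \Sigma:=\sum_{k\in T}b_k^{2/3}\leq d,\qquad v_k:=\max\{1,b_k\}^{1/3}.
\]
Let $x\in\pi_nK$. By solidity we may take $x_k\geq0$. By \eqref{normal},
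\[
\eps_v(x)^2\leq\Sigma+\sum_{k\notin T}G(x_k)\leq2d .
\]

We now bound $c_v(x)$. For $t\in[0,1]$ we have $\sum_{k\in T}((1-t)b_k+tx_k)^{2/3}-\#T\leq\Psi(b)$, with equality at $t=0$. Differentiating at $t=0$ gives $\sum_{k\in T}x_k/v_k\leq\Sigma\leq d$. The indices $k\notin T$ with $x_k<1$ contribute at most $d$ by \eqref{normal}.

For the remaining indices, let $m(\lambda):=\#\{k\notin T:x_k\geq\lambda\}$, so that $m(1)\leq d$. For $\lambda\geq3$ put $t:=(3/\lambda)^p$. The vector $z$ equal to $(1-t)^{1/p}b$ on $T$ and to $t^{1/p}x$ off $T$ belongs to $\pi_nK$. Since $3^{2/3}-1\geq1$,
\[
\Sigma-\#T=\Psi(b)\geq\Psi(z)\geq(1-t)\Sigma-\#T+m(\lambda).
\]
Thus $m(\lambda)\leq d\,(3/\lambda)^p$. In particular $m(\lambda)\leq 3d/\lambda$, and $m(\lambda)=0$ for $\lambda>3d$. It follows that
\[
\sum_{k\notin T,\ x_k\geq1}x_k\,\leq\,3m(1)+\int_3^\infty m(\lambda)\,d\lambda\,\leq\,3\kappa d .
\]
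Altogether $c_v(x)\leq5\kappa d$. The grid $u:=5\kappa v$ satisfies $c_u(x)\leq d$ and $\eps_u(x)\leq5\kappa\sqrt{2d}\leq8\kappa\,\sigma_{d,n}(K)/d$.
\end{proof}

\section{Weighted Christoffel-Darboux polynomial}

The first step is a family of polynomials whose squares locate a point $x$ to within $O(\eps_u(x))$. We start from the cosine window, which is classical in proofs of Jackson's theorem; see \cite{ns64,y76} for multivariate versions. We modify it so that a zero coefficient is located exactly. In this way the small coefficients, however numerous, contribute only through the sum of their squares.

\begin{lemma}\label{local}
Let $u$ be a grid. There is a countable family of polynomials $q_j\in P_{\lfloor d/4\rfloor,n}$ and of points $y_j\in\R^n$, with finitely many indices $j$ such that $y_j$ lies in a given bounded set, such that for all $x\in\R^n$ with $c_u(x)\leq d$,
\[
\sum_jq_j(x)^2\,\leq\,\frac94,\qquad
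\sum_{j:\ |y_j-x|\leq240\,\eps_u(x)}q_j(x)^2\,\geq\,\frac1{16}.
\]
\end{lemma}

\begin{proof}
\emph{One variable.} The function $\phi(\xi):=\cos(\pi\xi/2)$ has norm $1$ in $L^2(-1,1)$, and $\|\phi'\|=\pi/2$. For $z\in\mathbb{C}$ put
\[
g_*(z):=\int_{-1}^1\phi(\xi)^2e^{\ii z\xi}\,d\xi,\qquad
\psi_z(\xi):=\phi(\xi)\big(e^{\ii z\xi}-g_*(z)\big).
\]
For $l\in\Z$, let $g_l(z)$ be the coefficient of $\psi_z$ on $e^{\ii\pi l\xi}/\sqrt2$. Let $\Z_*:=\Z\cup\{*\}$, $\eta_l:=\pi l$ for $l\in\Z$, and $\eta_*:=0$. The map $z\mapsto(g_l(z))_{l\in\Z_*}$ is entire with values in $\ell^2$. It is real for real $z$ because $\phi$ is even. As $\psi_z$ is orthogonal to $\phi$,
\begin{equation}\label{growth}
\sum_{l\in\Z_*}|g_l(z)|^2=\int_{-1}^1\phi(\xi)^2\cosh(2\xi\,\mathrm{Im}\,z)\,d\xi\,\leq\,e^{2\min\{|z|,|z|^2\}},
\end{equation}
and the sum equals $1$ for real $z$.

Let $t$ be real. Since $\psi_t(\pm1)=0$, Parseval's identity gives
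\[
\sum_{l\in\Z}(\eta_l-t)^2g_l(t)^2=\|-\ii\psi_t'-t\psi_t\|^2
=\big\|-\ii\phi'\,(e^{\ii t\xi}-g_*(t))+t\,g_*(t)\,\phi\big\|^2 .
\]
The number $g_*(t)$ is an average of the values $e^{\ii t\xi'}$ with $|\xi'|\leq1$, so $|e^{\ii t\xi}-g_*(t)|\leq2\min\{|t|,1\}$. Integration by parts gives $|t\,g_*(t)|\leq2$, so also $|t\,g_*(t)|\leq2\min\{|t|,1\}$. Therefore
\begin{equation}\label{second}
\sum_{l\in\Z_*}(\eta_l-t)^2g_l(t)^2\leq\big((\pi+2)^2+4\big)\min\{t^2,1\}\leq31\min\{t^2,1\}.
\end{equation}

\emph{Products.} For $j\in\Z_*^n$ let
\[
Q_j(x):=\prod_{k=1}^ng_{j_k}\Big(\frac{x_k}{28u_k}\Big),\qquad y_j:=(28\,u_k\,\eta_{j_k})_{k\leq n}.
\]
For $x\in\R^n$ we have $\sum_jQ_j(x)^2=1$, and \eqref{second} gives $\sum_j|y_j-x|^2Q_j(x)^2\leq31\cdot28^2\,\eps_u(x)^2$. Since $31\cdot28^2\leq\frac7{16}\,240^2$, Markov's inequality yields
\begin{equation}\label{near}
\sum_{j:\ |y_j-x|\leq240\,\eps_u(x)}Q_j(x)^2\,\geq\,\frac9{16}.
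\end{equation}

\emph{Truncation.} Let $q_j$ be the Taylor polynomial of $Q_j$ at the origin, of total degree $m:=\lfloor d/4\rfloor$. Let $c_u(x)\leq d$. The map $\zeta\mapsto(Q_j(\zeta x))_j$ is entire with values in $\ell^2$. By \eqref{growth} its norm on the circle $|\zeta|=7$ is at most $e^{c_u(x/4)}\leq e^{d/4}\leq e^{m+1}$. Cauchy's estimates give
\[
\Big(\sum_j(q_j(x)-Q_j(x))^2\Big)^{1/2}\leq e^{m+1}\sum_{i>m}7^{-i}=\frac76\Big(\frac e7\Big)^{m+1}\leq\frac12 .
\]
Both claims follow from the triangle inequality in $\ell^2$, the second one using \eqref{near}.
\end{proof}

Now let $\mu$ be a probability measure with compact support $F$, and let $D>0$ satisfy $D\geq\diam F$. We view functions of $x\in\R^n$ as functions on $H$ through $x=\pi_nh$. Let $\ell:=\lfloor3d/8\rfloor$ and $t_i:=iD/d$. For $0\leq i<3d$ put
\[
R_i:=t_{i+1}+D,\qquad s_i:=\frac{d\,t_i}{R_i},\qquad
w_{ij}(x):=1+T_\ell\Big(\frac{R_i^2+t_i^2-2|x-y_j|^2}{R_i^2-t_i^2}\Big)^2 .
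\]
The Chebyshev term is the needle polynomial of Kro\'o and Lubinsky \cite{kl13}, which is also behind \eqref{hl}. Here it is centered at $y_j$ and not at the point to be tested. Define
\[
\omega_{ij}:=\frac{\int q_j^2\,d\mu}{\int w_{ij}\,q_j^2\,d\mu},
\]
with $\omega_{ij}:=1$ if the denominator, and hence the numerator, vanishes. Let $Y$ be the finite set of indices $j$ with $|y_j-\int\pi_nf\,d\mu(f)|\leq4D$, and let
\begin{equation}\label{Theta}
\Theta(x):=1+\Big(\frac1{D^2}\int|x-\pi_nf|^2\,d\mu(f)\Big)^d
+\sum_{i=0}^{3d-1}\sum_{j\in Y}e^{-s_i/2}\,\omega_{ij}\,w_{ij}(x)\,q_j(x)^2 .
\end{equation}
The \emph{weighted CD polynomial} is $\theta^\mu_{d,n}:=\Theta/\int\Theta\,d\mu$.

\begin{theorem}\label{main}
The polynomial $\theta^\mu_{d,n}$ is a sum of squares of elements of $P_{d,n}$. It depends on $\mu$ only through $\M_{d,n}(\mu)$, and $\int\theta^\mu_{d,n}\,d\mu=1$. If $c_u\leq d$ on $F$, then for every $h\in H$ with $c_u(h)\leq d$,
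\begin{equation}\label{mainbound}
\theta^\mu_{d,n}(h)\,\geq\,\exp\Big(\frac{d\,\delta(h)}{\delta(h)+D}-600\,\frac{d\,\eps_u(h)}{D}-14\Big).
\end{equation}
\end{theorem}

\begin{proof}
The second term of \eqref{Theta} is the $d$-th power of a sum of squares of affine functions. As $2\ell+\lfloor d/4\rfloor\leq d$, each $w_{ij}q_j^2$ is a sum of two squares of elements of $P_{d,n}$. All integrals in the construction are integrals of elements of $P_{2d,n}$. This proves the first assertions.

\emph{Average of $\Theta$.} The second term of \eqref{Theta} is at most $1$ on $F$. We have $\omega_{ij}\int w_{ij}q_j^2\,d\mu=\int q_j^2\,d\mu$ and $s_i=di/(i+1+d)\geq i/4$. By Lemma \ref{local},
\[
\int\Theta\,d\mu\,\leq\,2+\frac94\sum_{i\geq0}e^{-i/8}\,\leq\,e^4 .
\]

\emph{Growth of $\Theta$.} Let $x:=\pi_nh$, $\delta:=\delta(h)$, $\rho:=240\,\eps_u(h)$ and $a(t):=t/(t+D)$. It remains to show that
\begin{equation}\label{goal}
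\Theta(x)\,\geq\,\exp\Big(d\,a(\delta)-\frac{5d\rho}{2D}-10\Big).
\end{equation}
If $\rho>D$, the right-hand side is less than $1$. If $\delta\geq2D$, the second term of \eqref{Theta} is at least $4^d$. So assume $\rho\leq D$ and $\delta<2D$.

Consider an index $j$ with $|y_j-x|\leq\rho$. Then $\dist(y_j,\pi_nF)<3D$. Hence $j\in Y$, and there is an $i<3d$, depending on $j$, with
\[
t_i\leq\dist(y_j,\pi_nF)<t_{i+1}.
\]
Every $f\in F$ satisfies $t_i\leq|\pi_nf-y_j|\leq R_i$. Thus $w_{ij}\leq2$ on $F$ and $\omega_{ij}\geq1/2$.

Next we claim that
\[
w_{ij}(x)\,\geq\,\frac14\exp\Big(\frac{4\ell\,(t_i-\rho)}{R_i}\Big)\,\geq\,\frac14\exp\Big(\frac32s_i-4-\frac{3d\rho}{2D}\Big).
\]
The first inequality is trivial if $t_i\leq\rho$. Otherwise it is \eqref{cheb} with $t^2=t_i^2-|x-y_j|^2$ and $R^2=R_i^2-|x-y_j|^2$, for which $t\geq t_i-\rho$ and $R\leq R_i$. The second inequality uses $\frac32d-4\leq4\ell\leq\frac32d$ and $R_i\geq\max\{t_i,D\}$.

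Finally, $a$ is increasing and $1/D$-Lipschitz on $[0,\infty)$, and $t_{i+1}\geq\delta-\rho$. So
\[
s_i\,\geq\,d\,a(t_{i+1})-1\,\geq\,d\,a(\delta)-\frac{d\rho}D-1 .
\]
The three estimates combine into
\[
e^{-s_i/2}\,\omega_{ij}\,w_{ij}(x)\,\geq\,\frac18\exp\Big(d\,a(\delta)-\frac{5d\rho}{2D}-5\Big).
\]
Multiply by $q_j(x)^2$ and sum over the indices $j$ with $|y_j-x|\leq\rho$. Lemma \ref{local} and $128\leq e^5$ give \eqref{goal}.
\end{proof}

\begin{remark}
Suppose that $\M_{d,n}(\mu)$ is nonsingular. Diagonalizing a positive semidefinite Gram matrix of $\theta^\mu_{d,n}$ gives a basis $(P_i)$ of $P_{d,n}$, orthonormal in $L^2(\mu)$, such that
\[
\theta^\mu_{d,n}=\sum_i\lambda_iP_i^2,\qquad\lambda_i\geq0,\quad\sum_i\lambda_i=1,
\qquad\text{whereas}\qquad p^\mu_{d,n}=\sum_iP_i^2 .
\]
This explains the name. The normalized CD polynomial corresponds to equal weights.
\end{remark}

\section{Christoffel function and optimal dichotomy}

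The growth \eqref{mainbound} can also be obtained from the usual variational problem, restricted to a small subspace. We use two classical facts.

-- If $v\geq n$, then $v$ real polynomials of degree at most $m$ in $n$ variables realize at most $(8emv/n)^n$ sign patterns in $\{-,0,+\}^v$. This is Warren's bound, in the form given in \cite{gj95}.

-- Given a probability space and a countable family of events of Vapnik-Chervonenkis (VC) dimension at most $v$, where $v\geq1$, some set of at most $Cv$ points meets every event of the family of probability at least $1/3$. This is the $\epsilon$-net theorem \cite{hw87,behw89}.

\begin{proposition}\label{subspace}
There is a subspace $V\subset P_{d,n}$, depending on $\mu$ only through $\M_{d,n}(\mu)$, such that
\[
\int\frac{d\mu}{\Lambda^\mu_V}\,\leq\,\dim V\,\leq\,C\,n\log(d+1),\qquad
\frac1{\Lambda^\mu_V(h)}\,\geq\,\frac{\theta^\mu_{d,n}(h)}{16}\quad\forall h\in H.
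\]
\end{proposition}

\begin{proof}
Write $\theta:=\theta^\mu_{d,n}=\sum_ir_i^2$ with $r_i\in P_{d,n}$. Let $q:=\sum_i\xi_ir_i$, where the $\xi_i$ are independent standard Gaussian variables. Then $q(x)$ is centered Gaussian with variance $\theta(x)$, so the event $A_x:=\{4q(x)^2\geq\theta(x)\}$ has probability at least $0.6$. The expectation of $\int q^2d\mu$ is $1$, so the event $\{\int q^2d\mu\leq4\}$ has probability at least $3/4$. Conditionally on it, each $A_x$ has probability at least $1/3$.

If the family $(A_x)_{x\in\mathbb{Q}^n}$ shatters $v\geq n$ polynomials $q$, then the $v$ polynomials $4q^2-\theta$ realize at least $2^v$ sign patterns. Hence $2^v\leq(16edv/n)^n$, and the VC dimension is at most $Cn\log(d+1)$. By the $\epsilon$-net theorem there are at most $Cn\log(d+1)$ polynomials $q$ with $\int q^2d\mu\leq4$ such that $\max_q4q(x)^2\geq\theta(x)$ on $\mathbb{Q}^n$. By continuity this holds on $\R^n$. Let $V$ be spanned by these polynomials and the constants.
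\end{proof}

Table \ref{tab1} compares the three scores. Its last column anticipates Theorem \ref{sharp}.

\begin{table}[ht]
\begin{center}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|c|c|c|}
\hline
score & average at most & lower bound at $h\in K$\\
\hline
$p^\mu_{d,n}$ \cite{hl24} & $\binom{n+d}{n}$ & $c\,2^{d\delta/(\delta+D)}$\\
$\theta^\mu_{d,n}$ & $1$ & $c\,e^{d\delta/(\delta+D)-C\kappa\sigma/D}$\\
$1/\Lambda^\mu_V$ & $Cn\log(d+1)$ & $c\,e^{d\delta/(\delta+D)-C\kappa\sigma/D}$\\
\hline
\end{tabular}
\caption{The dichotomy on an admissible class, with $\delta=\delta(h)$ and $\sigma=\sigma_{d,n}(K)$.}
\label{tab1}
\end{center}
\end{table}

\subsection{Asymptotic properties}

A qualitative dichotomy needs no class $K$ and no relation between $d$ and $n$. Take $u_k=d^{-1/3}$ for all $k$. Then $c_u(f)\leq d$ whenever $|f|\leq d^{1/6}$, and $\eps_u(h)\to0$ as $d\to\infty$, uniformly in $n$, by dominated convergence. Theorem \ref{main} gives
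\[
\liminf_{d\wedge n\to\infty}\ \frac1d\log\theta^\mu_{d,n}(h)\,\geq\,\frac{\dist(h,F)}{\dist(h,F)+D}\qquad\forall h\in H.
\]
On the other hand, by Markov's inequality and the Borel-Cantelli lemma, $\mu$-almost every $f$ satisfies $\theta^\mu_{d,n}(f)\leq(dn)^2$ for all but finitely many pairs $(d,n)$.

We turn to the exact order of the loss. In the rest of this section $K$ is admissible, $D:=\diam K$ and $\sigma:=\sigma_{d,n}(K)$. The lower bound comes from a measure in which a hole can be opened around any point of the support without changing the moment matrix. Its starting point is the $L^1$ concentration inequality for band-limited functions, which goes back to Logan; see \cite{ds89,bkp12}. We apply this inequality on dyadic blocks of coefficients and combine the blocks by inclusion-exclusion.

\begin{lemma}\label{hole}
Assume $\sigma\geq4D$. There is a probability measure $\nu$ on $\pi_nK$ such that, for every $h\in\spt\nu$, some probability measure $\mu_h$ on $\pi_nK$ satisfies
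\[
\M_{d,n}(\mu_h)=\M_{d,n}(\nu),\qquad\dist(h,\spt\mu_h)\,\geq\,\frac{\sigma}{3168\,d}.
\]
\end{lemma}

\begin{proof}
\emph{The measure $\nu$.} Assume \eqref{normal}, and choose $b\in\pi_nK$ with nonnegative entries and $\sum_kG(b_k)=d$. Relabel the coordinates so that $b_1\geq\cdots\geq b_n$. Since $b_1\leq D/2\leq d^{3/2}/8$, we have $G(b_1)+G(b_2)\leq d/2$.

For $j\geq1$ let $I_j:=\{2^j-1,\ldots,2^{j+1}-2\}$. This block has $2n_j$ elements, where $n_j:=2^{j-1}$. Let $J$ be the set of $j$ such that $2^{j+1}-2\leq n$ and $\beta_j:=b_{2^{j+1}-2}>0$. The block $I_{j+1}$ has $4n_j$ elements, and $b_k\leq\beta_j$ on it. Hence
\[
W:=\sum_{j\in J}n_j\,G(\beta_j)\,\geq\,\frac14\sum_{k\geq3}G(b_k)\,\geq\,\frac d8 .
\]
Let $\mathbb{T}$ be the torus of all $z=(z_j)_{j\in J}$, where $z_j\in\mathbb{C}^{n_j}$ has entries of modulus $1$. Embed it in $\R^n$ by placing the real and imaginary parts of $\beta_jz_j$ in the block $I_j$, and zero in the other coordinates. By solidity the image lies in $\pi_nK$. Let $\nu$ be the normalized Haar measure. On $\mathbb{T}$, every element of $P_{2d,n}$ belongs to the space $\mathcal{T}$ of real trigonometric polynomials whose frequencies have $\ell^1$ norm at most $2d$.

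\emph{The hole.} Let $h$ correspond to $\zeta\in\mathbb{T}$. Put
\[
d_j:=\frac{4d\,n_jG(\beta_j)}{W},\qquad r_j:=\frac{n_j}{24(n_j+d_j)},\qquad
B_j:=\{z\in\mathbb{T}:|z_j-\zeta_j|\leq r_j\sqrt{n_j}\},
\]
so that $\sum_jd_j=4d$. Let $B$ be the set of $z$ such that $\sum_{j:\,z\in B_j}d_j>2d$.

We have $1+d_j/n_j\leq33\max\{1,G(\beta_j)\}$ and $\beta_j^2=G(\beta_j)\max\{1,G(\beta_j)\}^2$. Thus $\beta_j^2r_j^2\geq G(\beta_j)/792^2$. If $z\notin B$, the indices $j$ with $z\notin B_j$ account for at least half of $W$. The squared distance in $\R^n$ from such a point to $h$ is therefore at least
\[
\sum_{j:\,z\notin B_j}n_j\beta_j^2r_j^2\,\geq\,\frac{W}{2\cdot792^2}\,\geq\,\frac{d}{3168^2}=\Big(\frac{\sigma}{3168\,d}\Big)^2 .
\]
It remains to find a positive measure on $\mathbb{T}\setminus B$ which agrees with $\nu$ on $\mathcal{T}$.

\emph{Concentration on $B$.} Let $\Pi_j$ be the Fourier projection on the frequencies whose $j$-th block has $\ell^1$ norm at most $d_j$. It is a convolution in $z_j$ with a kernel bounded by the number $N_j$ of points of $\Z^{n_j}$ of $\ell^1$ norm at most $d_j$, and
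\[
N_j\leq2^{n_j}\binom{n_j+\lfloor d_j\rfloor}{n_j}\leq\Big(\frac{2e(n_j+d_j)}{n_j}\Big)^{n_j}.
\]
We have $|e^{\ii t}-1|\geq2|t|/\pi$ for $|t|\leq\pi$, and a ball of radius $r\sqrt m$ in $\R^m$ has volume at most $(r\sqrt{2\pi e})^m$. So $\nu(B_j)\leq(r_j\sqrt{2\pi e}/4)^{n_j}$, and
\[
N_j\,\nu(B_j)\leq\Big(\frac{2e\sqrt{2\pi e}}{96}\Big)^{n_j}\leq4^{-n_j}.
\]

Let $P\in\mathcal{T}$. If $Z\subset J$ and $\sum_{j\in Z}d_j>2d$, then each frequency of $P$ is kept by $\Pi_j$ for at least one $j\in Z$. Hence $\prod_{j\in Z}(\mathrm{Id}-\Pi_j)P=0$. For $z\in B$, take $Z=\{j:z\in B_j\}$ and expand this product. With $\Pi_U:=\prod_{j\in U}\Pi_j$ and $B_U:=\bigcap_{j\in U}B_j$, we obtain
\[
\mathbf{1}_B\,|P|\,\leq\sum_{\emptyset\neq U\subset J}\mathbf{1}_{B_U}\,|\Pi_UP| .
\]
Now $|\Pi_UP|$ is at most $\prod_{j\in U}N_j$ times the average of $|P|$ over the variables $(z_j)_{j\in U}$. This average does not depend on these variables, while $B_U$ depends only on them. Therefore
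\[
\int_B|P|\,d\nu\leq\Big(\prod_{j\in J}(1+4^{-n_j})-1\Big)\int|P|\,d\nu\leq(e^{1/3}-1)\int|P|\,d\nu\leq\frac12\int|P|\,d\nu .
\]

\emph{The measure $\mu_h$.} We have shown that $\int_B|P|\,d\nu\leq\int_{\mathbb{T}\setminus B}|P|\,d\nu$ on $\mathcal{T}$. By the Hahn-Banach theorem in $L^1(\mathbb{T}\setminus B,\nu)$, there is a real function $g$ with $|g|\leq1$ such that $\int_BP\,d\nu=\int_{\mathbb{T}\setminus B}gP\,d\nu$ for all $P\in\mathcal{T}$. The measure $\mu_h:=(1+g)\mathbf{1}_{\mathbb{T}\setminus B}\,\nu$ is positive and agrees with $\nu$ on $\mathcal{T}$. In particular it has mass $1$.
\end{proof}

\begin{theorem}\label{sharp}
Let $K$ be admissible.

(i) With the grid of Lemma \ref{grid}, the score $\theta^\mu_{d,n}$ has rate $1$ and loss $14+4800\,\kappa\sigma/D$ on $K$.

(ii) If $\sigma\geq4D$, every score with rate $\gamma$ and loss $L$ on $K$ satisfies $L\geq\gamma\sigma/(6336\,D)$.

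Hence, if $p>1$, scores with a fixed rate and a loss bounded in $d$ and $n$ exist if and only if $\sup_{f\in K}\sum_k|f_k|^{2/3}<\infty$.
\end{theorem}

\begin{proof}
Item (i) follows from Theorem \ref{main} and Lemma \ref{grid}. For (ii), the score assigns the same function $\theta$ to $\nu$ and to all the measures $\mu_h$ of Lemma \ref{hole}. Apply \eqref{loss} to $\mu_h$ at the point $h$, where $\sigma/(3168\,d)\leq\delta(h)\leq D$. This gives $\theta(h)\geq\exp(\gamma\sigma/(6336\,D)-L)$ for all $h\in\spt\nu$. We conclude with $\int\theta\,d\nu\leq1$. The last assertion holds because $\kappa\leq p/(p-1)$ and $\sup_{d,n}\sigma_{d,n}(K)=\sup_{f\in K}\|f\|_{2/3}$.
\end{proof}

\subsection{The smallest detectable anomaly}

Fix a false alarm probability $\alpha\in(0,1/2]$. A \emph{test} associates with $\M_{d,n}(\mu)$ a Borel set $A\subset K$ of accepted trajectories, in such a way that $\mu(A)\geq1-\alpha$ for every probability measure $\mu$ on $K$. Its \emph{resolution} is the supremum of $\dist(h,\spt\mu)$ over all such $\mu$ and all accepted $h$. Let $\Delta_{d,n}$ be the infimum of the resolutions of all tests. Let $\Delta^{\rm CD}_{d,n}$ be the infimum over tests of the form $A=\{h\in K:p^\mu_{d,n}(h)\leq t\}$, where the threshold $t$ may depend on $\M_{d,n}(\mu)$.

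\begin{theorem}\label{detect}
Let $K$ be admissible, let $\tau_n:=\tau_n(K)$, and let
\[
\varrho_{d,n}:=\tau_n+\frac{\sigma}{d}+D\min\Big\{1,\frac{\log(1/\alpha)}d\Big\}.
\]

(i) We have $c\,\varrho_{d,n}\leq\Delta_{d,n}\leq C\kappa\,\varrho_{d,n}$. The upper bound is achieved by accepting $h$ when $\theta^\mu_{d,n}(h)\leq1/\alpha$.

(ii) If $d\geq4$, $n\geq2$ and $\pi_nK$ has nonempty interior in $\R^n$, then
\[
\Delta^{\rm CD}_{d,n}\,\asymp\,\tau_n+D\min\Big\{1,\frac1d\log\Big(\frac1\alpha\binom{n+d}{n}\Big)\Big\}.
\]
\end{theorem}

\begin{proof}
\emph{Upper bounds.} For $h\in K$ we have $\delta(h)\leq D$ and $\dist(h,F)\leq\min\{D,\delta(h)+2\tau_n\}$. Given a score with rate $\gamma$ and loss $L$, the set $\{\theta\leq1/\alpha\}$ defines a test by Markov's inequality. By \eqref{loss}, an accepted $h$ satisfies $\delta(h)\leq2D(L+\log(1/\alpha))/(\gamma d)$. Apply this to Theorem \ref{sharp}(i) and to \eqref{hl}.

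\emph{Lower bound in (i).} We treat the three terms of $\varrho_{d,n}$ in turn. For $f\in K$, the Dirac measures at $0$ and at $f-\pi_nf\in K$ have the same moment matrix. For this matrix the test must accept $f-\pi_nf$. Hence $\Delta_{d,n}\geq\tau_n$.

For the third term we use an extrapolation measure, as in Hoel and Levine \cite{hl64}. Let $g\in K\setminus\{0\}$, $s>0$ and $t_0:=\tanh(s/2d)\geq\frac14\min\{1,s/d\}$. Every univariate polynomial $P$ of degree at most $2d$ satisfies
\[
|P(0)|\leq\cosh(s)\max_{t_0\leq|t|\leq1}|P(t)| .
\]
Indeed, the even part of $P$ has degree at most $d$ in $t^2$, so this follows from the extremal property of $T_d$ and \eqref{cheb}. By the Hahn-Banach and Riesz theorems, there is a signed measure $\chi=\chi_+-\chi_-$ on $\{tg:t_0\leq|t|\leq1\}$ whose total variation satisfies
\begin{equation}\label{chi}
\|\chi\|<e^s,\qquad\text{and such that}\quad\int q\,d\chi=q(0)\quad\forall q\in P_{2d,n}.
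\end{equation}
Take $|g|=D/2$ and $s=\log(1/\alpha)$. Let $\chi_0$ be the sum of $\chi_-$ and the Dirac measure at $0$. The probability measures $\chi_+/\|\chi_+\|$ and $\chi_0/\|\chi_+\|$ have the same moment matrix. The second gives mass larger than $\alpha$ to $0$, so $0$ is accepted. The support of the first is at distance at least $t_0D/2$ from $0$. Thus $\Delta_{d,n}\geq\frac18D\min\{1,\log(1/\alpha)/d\}$.

If $\sigma<4D$, this bound is at least $c\,\sigma/d$. If $\sigma\geq4D$, the set accepted for the measure $\nu$ of Lemma \ref{hole} contains some $h\in\spt\nu$. This point is also accepted for $\mu_h$, so $\Delta_{d,n}\geq\sigma/(3168\,d)$.

\emph{Lower bound in (ii).} As $\Delta^{\rm CD}_{d,n}\geq\Delta_{d,n}$, only the term $\log\binom{n+d}{n}$ remains. Let $m:=\dim P_{d-1,n}\geq10$ and $s:=\frac12\log(m/4)$. Since $\binom{n+d}{n}\leq(n+1)m\leq m^2$, we have $s\geq\frac16\log m\geq\frac1{12}\log\binom{n+d}{n}$. Take $g\in\pi_nK$ of maximal norm, so that $|g|\geq D/2-\tau_n$, and take $t_0$ and $\chi$ as in \eqref{chi}.

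Let $\lambda$ be a nonzero linear form on $\R^n$ with $\lambda(g)=0$. The set $O$ of interior points $x$ of $\pi_nK$ with $|x|>t_0|g|$ and $\lambda(x)\neq0$ is open and nonempty. It therefore contains a set $X$ of $m$ points which is unisolvent for $P_{d-1,n}$. Let $\mu_X$ and $\mu_O$ be the uniform probability measures on $X$ and $O$, and for small $\epsilon>0$ let
\[
\mu:=\frac14\,\frac{|\chi|}{\|\chi\|}+\Big(\frac34-\epsilon\Big)\mu_X+\epsilon\,\mu_O .
\]
The last term only serves to make $\M_{d,n}(\mu)$ nonsingular.

By \eqref{chi} and the Cauchy-Schwarz inequality, $q(0)^2\leq4e^{2s}\int q^2d\mu$ on $P_{d,n}$. That is, $p^\mu_{d,n}(0)\leq m$. For $x\in X$, let $q$ be the product of $\lambda/\lambda(x)$ with the Lagrange polynomial of $x$ in $P_{d-1,n}$. Then $q(x)=1$, and $q$ vanishes on $X\setminus\{x\}$ and on the support of $\chi$. So $\int q^2d\mu\leq3/(4m)+O(\epsilon)$. For small $\epsilon$ we get $p^\mu_{d,n}>m$ on $X$ and $\mu(X)>1/2$. The test must accept a point of $X$, and hence it accepts $0$. Thus $\Delta^{\rm CD}_{d,n}\geq t_0(D/2-\tau_n)$. Adding $\Delta^{\rm CD}_{d,n}\geq\tau_n$ gives $\Delta^{\rm CD}_{d,n}\geq t_0D/4$, as required.
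\end{proof}

\begin{remark}
Theorem \ref{main} applies to the empirical measure $\mu_N$ of a data base of $N$ trajectories drawn independently from $\mu$, even if its moment matrix is singular. The distance from $h$ to the data base is at least its distance to $F$, so $\theta^{\mu_N}_{d,n}$ satisfies \eqref{mainbound}. Being a sum of squares, it has $\mu$-average at most $2$ as soon as $\M_{d,n}(\mu)\preceq2\,\M_{d,n}(\mu_N)$. For fixed $(d,n)$, the law of large numbers shows that almost surely this holds for all large $N$.
\end{remark}

\section{Illustration}\label{sec:ex}

In this section $\alpha$ is fixed and $d\geq4$. If $\tau_n(K)\asymp n^{-t}$, the two terms in Theorem \ref{detect}(ii) are balanced for $n\asymp(d/\log d)^{1/(t+1)}$, and so
\[
\inf_n\Delta^{\rm CD}_{d,n}\asymp(\log d/d)^{t/(t+1)} .
\]

\begin{example}[Ellipsoids and weighted $\ell^p$ balls]
Let $1<p\leq2$, let $a_k>0$ decrease to $0$, and let $K=\{f:\sum_k|f_k/a_k|^p\leq1\}$. Then $\tau_n(K)=a_{n+1}$ and
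\[
\sigma_{d,n}(K)\,\asymp\,S:=\Big(\sum_{k\leq d\wedge n}a_k^r\Big)^{1/r},\qquad\frac1r=\frac32-\frac1p .
\]
Indeed, by H\"older's inequality and its equality case, $S$ is the maximum of $\|\pi_{d\wedge n}f\|_{2/3}$ on $K$. By \eqref{estim}, this gives the lower bound, and also the upper bound if $n\leq d$. If $n>d$, the vector $\pi_nf-\pi_df$ has $\ell^p$ norm at most $a_d$. Its $d$ largest entries have $\ell^{2/3}$ quasi-norm at most $d^{1/r}a_d\leq S$. The other entries have Euclidean norm at most $d^{1/2-1/p}a_d\leq S/d$. So \eqref{estim} applies again.

For $p=2$ the optimal loss is of order $(a_1+\cdots+a_{d\wedge n})/a_1$, up to an additive constant. When $a_k=1/k$, which corresponds to one derivative in $L^2$, a multiple of $\theta^\mu_{d,n}$ thus satisfies on $K$ the exponential bound of \eqref{hl}, with an average that is polynomial in $d$ uniformly in $n$. When $a_k=k^{-t}$ with $t<1$, no score has this property.
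\end{example}

\begin{example}[Hilbert cube]
The cube $K=\{f:|f_k|\leq1/k\ \forall k\}$, one of the compact sets mentioned in \cite{hl24}, is $2$-convex. Here $\tau_n(K)\asymp n^{-1/2}$, and \eqref{estim} with $T=\{1,\ldots,d\wedge n\}$ gives $\sigma_{d,n}(K)\asymp\sqrt{d\wedge n}$.
\end{example}

\begin{example}[Trajectories with jumps]
Let $H=L^2([0,1])$ with the Haar basis. Thus $e_1=1$, and level $j\geq0$ consists of the indices $2^j<k\leq2^{j+1}$. Let
\[
K:=\Big\{f:\ |f_1|\leq1,\ \sum_{2^j<k\leq2^{j+1}}|f_k|\leq2^{-j/2}\ \ \forall j\geq0\Big\}.
\]
This class contains all functions bounded by $1$ with total variation at most $1$. It is admissible with $p=1$, and $\tau_n(K)\asymp n^{-1/2}$. Taking $f_k=2^{-3j/2}$ on level $j$ in \eqref{estim} gives $\sigma_{d,n}(K)\geq c(\log d)^{3/2}$ for $n\geq d$.

An explicit grid avoids the factor $\kappa$. Let $m:=\lceil2\log_2d\rceil$. Take $u_1=(m+2)/d$, and $u_k=(m+2)2^{-j/2}/d$ on the levels $j<m$. Take the other $u_k$ so large that their total cost on $K$ is at most $d/(m+2)$. Then $c_u\leq d$ and $\eps_u^2\leq((m+2)^3+2)/d^2$ on $K$. By Theorem \ref{main} the loss is $O((\log d)^{3/2})$, which matches the lower bound.
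\end{example}

Table \ref{tab2} collects the resulting orders of magnitude. In each row, the last column is attained for all sufficiently large $n$.

\begin{table}[ht]
\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|c|c|}
\hline
class & $\inf_n\Delta^{\rm CD}_{d,n}$ & $\inf_n\Delta_{d,n}$\\
\hline
ellipsoid, $a_k=k^{-t}$, $t>1$ & $(\log d/d)^{t/(t+1)}$ & $1/d$\\
ellipsoid, $a_k=1/k$ & $(\log d/d)^{1/2}$ & $\log d/d$\\
ellipsoid, $a_k=k^{-t}$, $t<1$ & $(\log d/d)^{t/(t+1)}$ & $d^{-t}$\\
Hilbert cube & $(\log d/d)^{1/3}$ & $d^{-1/2}$\\
trajectories with jumps & $(\log d/d)^{1/3}$ & $(\log d)^{3/2}/d$\\
\hline
\end{tabular}
\caption{Best resolution of the CD polynomial, and optimal resolution, which the weighted CD polynomial attains.}
\label{tab2}
\end{center}
\end{table}

\section{Conclusion}

The factor $\binom{n+d}{n}$ in the dichotomy of \cite{hl24} comes from giving the same weight to all orthonormal polynomials. With suitable weights it becomes $\exp O(1+\sigma_{d,n}(K)/D)$ on solid $p$-convex classes with $p>1$, and no use of the moment matrix can improve the order of this exponent. Two questions remain open. For $p=1$ we do not know whether the factor $1+\log d$ is ever needed. Also, our constants are large and the number of terms in \eqref{Theta} can be exponential in $n$, so an efficient way to compute and update the weights is still to be found.

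\end{document}
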